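# The Information Bottleneck Learns Noisy Classes One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How many phase transitions does the Information Bottleneck (IB) go through on a classification problem, and what is learned at each? Wu and Fischer conjectured that there are at most $|\mathcal Y|-1$, each separating new classes. We answer the question for a random $n$-class problem with unequal class frequencies, a random confusion matrix and any fixed rate of label noise. With probability tending to one, the globally optimal encoder has **exactly $n$ or exactly $n+1$** phase transitions over the whole range of $\beta$, and an explicit threshold on the frequency of the rarest class decides which. Each class is learned at its own transition and is never forgotten, and a water-filling formula locates these transitions. The conditional maximum correlation stays strictly below its critical value throughout, so it detects none of them. For arbitrary diffuse noise with class-dependent rates, we also prove that class $x$ is learned at $\beta=(1+o(1))/p(y=x|x)$.

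## 1 Introduction

The Information Bottleneck (Tishby et al., 1999) selects a representation $Z$ of an input $X$, for a target $Y$, by minimizing

$$\mathrm{IB}_\beta[p(z|x)]=I(X;Z)-\beta I(Y;Z).\tag{1}$$

As $\beta$ grows, the optimum passes from a constant to a sufficient statistic through a sequence of phase transitions.

**Motivation.** Wu & Fischer (2020) studied this sequence for classification with class-conditional label noise. In their experiments, transitions marked the learning of new classes, and the classes appeared in the order of the diagonal of the confusion matrix. They conjectured that at most $|\mathcal Y|-1$ transitions occur, and proposed to locate them by a conditional maximum correlation.

Local perturbation theory cannot decide whether this picture is right. One must find the global optimum of a nonconvex problem at every $\beta$, and exclude every event in which a class is merged with another or is dropped after being learned.

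**Contributions.**

- We do this for random label noise with many classes. The number of transitions is exactly $n$ or $n+1$, and each class is learned exactly once (Section 3.2). The proposed one-class-at-a-time picture is therefore correct for these datasets, while the conjectured bound is too small by one or two.
- We prove the ordering by diagonal entries for every large diffuse confusion matrix, without randomness (Section 3.3).
- We describe the optimal encoder by water-filling, which explains the two possible counts (Section 4).

## 2 Related Work

Complete solutions of IB are rare. They are known for jointly Gaussian variables (Chechik et al., 2005), the doubly symmetric binary source (Witsenhausen & Wyner, 1975), and the Hamming channel with uniform input (Benger et al., 2023, building on Witsenhausen, 1974). The last is the closest result to ours. There, symmetry makes all classes appear in a single jump. For the same channel, Gu & Polyanskiy (2020) analyze the contraction coefficient, where the $1/\log n$ scale used below already occurs. Tang & Chen (2026) show that two clusters suffice for any binary source. We know of no earlier determination of the full sequence of transitions for a many-class model without symmetry.

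The first transition is studied by Wu et al. (2019). Ngampruetikorn & Schwab (2021) show that it can occur through a new cluster of vanishing weight, which maximum correlation misses. Gedeon et al. (2012) and Agmon (2023) analyze the local types of bifurcation, and Agmon argues that the optimal path is typically piecewise analytic. We prove this for our model and count the pieces.

Our starting point is the convex-envelope formulation of Witsenhausen & Wyner (1975), together with the self-consistent equations of Tishby et al. (1999). The result resembles the $k$-step property of Donoho & Tsaig (2008), by which the Lasso path for a sufficiently sparse problem with an incoherent design adds one variable at a time.

## 3 The number of IB phase transitions

### 3.1 Definitions

Let $X\in[n]$ be the true class, with law $p$, and let $Y\in[n]$ be the observed label, with confusion matrix $W_{xy}=p(y|x)$. This covers any input that determines its class and has class-conditional noise: averaging an encoder within each class preserves $I(Y;Z)$ and can only lower $I(X;Z)$.

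The alphabet of $Z$ is unrestricted. We identify values of $Z$ with the same posterior $q_z=p(\cdot|z)$ and call them *clusters*. An encoder is then a decomposition $p=\sum_z w_zq_z$. Logarithms are natural.

**Definition 1. Phase transition:** A value $\beta>0$ is *regular* if, in a neighborhood of it, the optimal encoder is unique, has a fixed number of clusters, and is analytic in $\beta$. Otherwise it is a *phase transition*. A transition is a *jump* if $I(Y;Z)$ is discontinuous there. It is a *kink* if $I(Y;Z)$ is continuous but its one-sided derivatives differ.

Wu and Fischer define transitions through a second variation. Definition 1 counts the singularities that their definition is meant to locate.

**Definition 2. Type:** A posterior $q$ has *type* $i\in[n]$ if its $i$-th entry is at least $n^{-1/4}$ and all other entries are at most $n^{-1/2}$. It has *type* $0$, or is a *background*, if all entries are at most $n^{-1/2}$.

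**Definition 3. Random label noise:** Fix $d\in(0,1)$, and put $\bar d=1-d$ and $\kappa=\bar d/d$.

- Let $\xi>0$ satisfy $\mathbb E\xi=1$, $\operatorname{Var}\xi>d$, $\mathbb E\xi^{-3/4}<\infty$, and $\mathbb Ee^{c\xi}<\infty$ for some $c>0$. Fill an $n\times n$ matrix with independent copies of $\xi$ and rescale each row to have average $1$. Call the result $R$, and set $W=dI+\bar dR/n$.
- Let $\pi$ have a density, mean $1$, and support $[\pi_-,\pi_+]\subset(0,\infty)$. Independently of $R$, take $p$ proportional to $n$ independent copies of $\pi$, and write $\pi_x=np_x$.

For exponential $\xi$, every $d$ is allowed and the rows of $R/n$ are uniform on the simplex. The variance condition asks that confusions be uneven. In every row of the CIFAR10 matrix of Wu & Fischer (2020), the off-diagonal entries have variance above $1$ after rescaling to mean $1$.

Functions of $\pi$ are extended as constants outside $[\pi_-,\pi_+]$. Put

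$$\psi(v)=v\log v-(v+\kappa)\log(v+\kappa),\qquad J(\sigma)=\mathbb E\big[(1-\sigma+\sigma\xi)\log(1-\sigma+\sigma\xi)\big].\tag{2}$$

Let $s_*\in(0,1)$ be the minimizer of $[\psi(1-\sigma)-\psi(1)-\kappa J(\sigma)]/\sigma$ over $(0,1]$. It is unique by Lemma 1 below.

### 3.2 The exact count

**Theorem 1.** *Under random label noise, the following hold with probability tending to $1$ as $n\to\infty$.*

*(i) There are distinct numbers $\beta_1,\dots,\beta_n$ and a number $\beta_0\le\max_{x\in[n]}\beta_x$ such that the set of phase transitions is $\{\beta_0,\beta_1,\dots,\beta_n\}$. At every other $\beta$, the optimal encoder consists of one cluster of type $x$ for each class with $\beta_x<\beta$, together with one background cluster if $\beta<\beta_0$.*

*(ii) If $\pi_->1-s_*$, there are exactly $n$ transitions: $n-1$ kinks followed by one jump. If $\pi_-<1-s_*$, there are exactly $n+1$ transitions, all kinks.*

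*(iii) With the continuous function $b^\star$ of Lemma 1, uniformly in $x$,*

$$\beta_x=\frac1d\left(1+\frac{b^\star(\pi_x)+o(1)}{\log n}\right).\tag{3}$$

*For each fixed $\epsilon>0$, $\pi_x>\pi_{x'}+\epsilon$ implies $\beta_x<\beta_{x'}$.*

*(iv) For a constant $c>0$, every cluster $z$ of every optimal encoder, at every $\beta$, satisfies $\beta\rho_m^2(X,Y|Z=z)\le1-c$, where $\rho_m$ is the maximum correlation.*

The proof occupies Appendices A–E. In the boundary case $\pi_-=1-s_*$, part (i) still gives $n$ or $n+1$ transitions.

### 3.3 Classes of unequal difficulty

When the noise rate depends on the class, we can locate the learning of each class without any randomness.

**Theorem 2.** *Fix $K\ge1$ and $\epsilon>0$. Suppose that $d_x:=W_{xx}\ge1/K$, and that all $np_x$ and all $nW_{xy}$ with $y\ne x$ lie in $[1/K,K]$. There is $C=C(K,\epsilon)$ such that, for $n\ge C$, every optimal encoder at every $\beta$ has the following properties.*

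*(i) If $\beta d_x\le1-\epsilon$, then $p(z|x)\le Cp(z)$ for all $z$.*

*(ii) There is a decoder $\hat X(Z)$ with $\Pr(\hat X\ne x\mid X=x)\le Cn^{-\epsilon}$ for all classes with $\beta d_x\ge1+\epsilon$.*

The proof is in Appendix F. By (i), the per-class accuracies of all classes below threshold sum to at most $C$, for any decoder. Classes thus pass from near chance to almost perfect recovery in decreasing order of their diagonal entries, which is the order Wu and Fischer observed on MNIST.

## 4 Understanding the phase transitions

### 4.1 Water-filling

The transitions of Theorem 1 occur while $b=(\beta d-1)\log n$ is bounded. We now describe the optimal encoder on this scale. Let

$$V(t)=\frac{\kappa}{e^{-t}-1}\quad(t<0),\qquad\text{so that}\qquad V=(\psi')^{-1},\quad V'=V(V+\kappa)/\kappa.$$

For $\omega\in[0,1]$ and $s\in(0,1)$, define the *water level* $\tau\in(0,\pi_+]$ by $\mathbb E(\pi-\tau)_+=\omega s$. We seek $t_1<t_0<0$ and a function $\Lambda(\pi)\le0$ with $\Lambda(\pi_+)=0$, such that $v^k=V(\Lambda(\pi)+t_k)$ satisfy

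$$(1-\omega)v^0+\omega v^1=\min(\pi,\tau),\qquad \mathbb Ev^0=1,\qquad\mathbb Ev^1=1-s.\tag{4}$$

Given a solution, define $t(\sigma)$ by $\mathbb EV(\Lambda+t(\sigma))=1-\sigma$. With $V$ evaluated at $\Lambda+t(\sigma)$, set

$$G(\sigma)=\mathbb E[\psi(V)-\Lambda V],\quad G(1)=\psi(0),\quad g=G-\kappa J,\quad b_\Lambda=\min_{0<\sigma\le1}\frac{g(\sigma)-g(0)}\sigma .$$

A solution of (4) is a *limit state at $b$* if $s$ minimizes $g(\sigma)-b\sigma$ on $[0,1]$, and $0$ also minimizes it when $\omega<1$.

**Lemma 1.** *(a) The system (4) has a unique solution, and $\Lambda$ is continuous and nondecreasing.*

*(b) The point $0$ minimizes $g(\sigma)-b\sigma$ if and only if $b\le b_\Lambda$, and $b_\Lambda<-t_0$. A positive minimizer exists if and only if $b\ge b_\Lambda$. It is then unique, is less than $1$, increases with $b$, and satisfies $g''>0$. The same holds for $\Lambda\equiv0$ with $t_0=\log d$.*

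*(c) Let $b_-$ be the value of $b_\Lambda$ at $\omega=0$. A limit state exists for every $b\ge b_-$.*

*(d) The level $\tau$ of a limit state determines its $b$. We write $b=b^\star(\tau)$.*

The proof is in Appendix B. In the optimal encoder, the class clusters have total weight about $\omega$, and their posteriors are approximately

$$\hat q_i=s\,e_i+\tfrac1n\,v^1\mu_i,\qquad\text{where }\mu_i=1-s+sR_i .$$

Here $R_i$ is row $i$ of $R$, $v^k$ is evaluated at $(\pi_x)_x$, and products are entrywise. The background is approximately $\hat q_0=v^0/n$.

So each class sends the part of its frequency above $\tau$ to its own cluster and shares the rest among the other clusters. As $\beta$ grows, $\tau$ falls and uncovers the classes one by one. Once the background has disappeared, $\omega=1$, and $g'(s)=b$ becomes

$$b^\star(\tau)=\log(1+\kappa/\tau)-\kappa J'\big(\mathbb E(\pi-\tau)_+\big).\tag{5}$$

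### 4.2 The background and the maximum correlation

**Why there are two counts:** The background loses weight as classes are learned. If the rarest class is rare enough, this weight reaches zero before all classes are learned, which gives one additional kink. Otherwise the background survives until the last class is learned. At that moment it is a mixture of the $n$ class clusters, and it dissolves into them in a jump.

**Why maximum correlation misses the transitions:** Each class cluster appears far from all existing clusters, and no existing cluster becomes unstable. By Theorem 1(iv), the equation $\beta\max_z\rho_m^2(X,Y|Z=z)=1$, on which Algorithm 1 of Wu & Fischer (2020) is based, has no solution on these datasets. This concerns the singular-value form of their criterion, which they derive under an additional hypothesis.

## 5 Conclusion

For large random label-noise problems, IB learns each class once, at its own phase transition, and has at most one further transition. The result is asymptotic, and we give no explicit bound on how large $n$ must be. The exact count assumes a common noise rate, continuously distributed class frequencies and $\operatorname{Var}\xi>d$. For class-dependent rates, Theorem 2 gives the order of learning, but the exact count remains open.

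# Appendix

Write $\langle f\rangle=\frac1n\sum_xf_x$ and $\|f\|_k=\langle|f|^k\rangle^{1/k}$. "In measure" refers to the uniform measure on $[n]$. The positive constants $c,C$ do not depend on $n$.

## A Duality and a counting lemma

Let $p$ and $W$ be strictly positive. For a distribution $q$ and $\lambda\in\mathbb R^n$, put $v=nq$, $\theta=nqW$, and

$$\Psi(q)=\langle\theta\log\theta\rangle,\quad F(q)=\langle v\log v\rangle-\beta\Psi(q)-\lambda\cdot q,\quad A_x(q)=\tfrac1n e^{\lambda_x+\beta(W\log\theta)_x}.$$

Then $I(Y;Z)=\sum_zw_z\Psi(q_z)-\Psi(p)$, and (1) equals $\sum_zw_zF(q_z)-F(p)$. Expanding both sides gives, for all $q,q'$,

$$F(q')+\beta D(q'W\|qW)=\sum_xq'_x\log\frac{q'_x}{A_x(q)}.\tag{6}$$

**Lemma A.1.** *There is a unique $\lambda(\beta)$ maximizing $\lambda\cdot p$ subject to $F\ge0$, and it is continuous in $\beta$. Call the zeros of the corresponding $F$ contacts. An encoder is optimal exactly when its posteriors are contacts. Any zero $q$ of a nonnegative $F$ satisfies*

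$$q=A(q),\qquad q_x\le e^{-\beta D(W_x\|qW)}.\tag{7}$$

*Proof.* Minimizing (1) means evaluating the lower convex envelope of $F(q)+\lambda\cdot q$ at the interior point $p$. A supporting hyperplane there gives a maximizer $\lambda$ and the optimality criterion.

By (6) with $q'=q$ and with $q'\propto A(q)$, we have $F\ge0$ if and only if $\sum_xA_x(q)\le1$ for all $q$. These constraints are linear in $e^\lambda$, and $\lambda\cdot p$ is strictly concave in $e^\lambda$. This gives uniqueness.

The maximizer is locally bounded, because $F(e_x)\ge0$ bounds its entries above and the optimal value is continuous. Uniqueness then gives continuity. Finally, (7) follows from (6) with $q'=q$ and $q'=e_x$. ∎

On vectors $\delta$ with $\sum_x\delta_x=0$, the Hessian of $F$ is

$$\nabla^2F[\delta]=\sum_x\frac{\delta_x^2}{q_x}-\beta\sum_y\frac{(\delta W)_y^2}{(qW)_y}.\tag{8}$$

The largest ratio of the second sum to the first is the squared maximum correlation under input $q$. Consider the following condition, for every $\beta$.

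**(C1)** Every contact has a type and a positive definite Hessian. There is at most one contact of each type, and any $n$ or fewer contacts are linearly independent.

Let $T=T(\beta)$ be the set of types present. Under (C1), each contact continues to an analytic local minimizer $q_z(\lambda,\beta)$ of $F$. Its value $\phi_z$ satisfies $d\phi_z=-q_z\cdot d\lambda-\Psi(q_z)\,d\beta$. The matrix $\partial q_z/\partial\lambda$ is positive semidefinite, and its kernel is the constants.

Take optimal weights $w$ and a set $S$ with $\operatorname{supp}w\subseteq S\subseteq T$ and $|S|\le n$. The equations

$$\phi_z=0\quad(z\in S),\qquad\sum_{z\in S}w_zq_z=p\tag{9}$$

have an invertible Jacobian in $(\lambda,w)$. Indeed, a kernel vector has $q_z\cdot\delta\lambda=0$ on $S$. Pairing the last linearized equation with $\delta\lambda$ shows that $\delta\lambda$ is constant, hence zero, and then $\delta w=0$.

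Call the resulting local analytic solution the *branch of $S$*. Dots denote derivatives along it with respect to $\beta$. Our other two conditions are:

**(C2)** On every such branch, at its base point, $\dot\phi_x<0$ for each class $x\in T\setminus S$, and $\dot\phi_0>0$ if $0\in T\setminus S$.

**(C3)** $T=\{0\}$ for small $\beta$, and $T=[n]$ for large $\beta$.

Differentiating the stationarity of $q_z$ gives $\nabla^2F[\dot q_z]=\dot q_z\cdot(\dot\lambda+W\log\theta_z)$. Combining this with the derivative of (9), the derivative of $I=I(Y;Z)$ is

$$\dot I=\sum_{z\in S}(\dot w_zq_z+w_z\dot q_z)\cdot W\log\theta_z=\sum_{z\in S}w_z\nabla^2F[\dot q_z].\tag{10}$$

**Lemma A.2.** *Assume (C1)–(C3), and that $p$ avoids a Lebesgue-null set depending only on $W$. Then Theorem 1(i) holds. If $\beta_0=\max_{x\in[n]}\beta_x$, there are $n-1$ kinks followed by a jump. Otherwise there are $n+1$ kinks.*

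*Proof. Thresholds.* By continuity of $\lambda$, the contacts near any $\beta'$ are continuations of those at $\beta'$. In particular, each set $\{\beta:z\in T(\beta)\}$ is closed.

Take a sequence tending to $\beta'$ from one side. By Carathéodory's theorem, choose optimal weights along it with at most $n$ nonzero entries. On a subsequence, their support is a fixed $S$ and they converge. They therefore lie on a branch of $S$ through $\beta'$.

All $\phi_z$ are nonnegative along the sequence. So (C2) gives $S\supseteq T(\beta')\setminus\{0\}$ for a sequence from the right. For a sequence from the left, it gives $0\in S$ whenever $0\in T(\beta')$. With (C3), this yields thresholds such that

$$x\in T(\beta)\iff\beta\ge\beta_x,\qquad 0\in T(\beta)\iff\beta\le\beta_0.$$

*Regularity.* Away from the thresholds, $T$ is locally constant. Then every $\dot\phi_z$ vanishes on the branch just constructed, so $S=T$ and $|T|\le n$. Hence $\beta_0\le\max_x\beta_x$, and the optimal weights are unique and analytic.

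These weights are positive. If $w_z=0$, nonnegativity forces $\dot w_z=0$. The branch of $T\setminus\{z\}$ then has the same derivative as that of $T$, which contradicts (C2).

*Coincidences.* By (C1) and (C2), the differentials $d\phi_z$, $z\in T$, are always independent. For fixed $W$, consider all pairs $(\lambda,\beta)$ together with $k$ nondegenerate critical zeros of $F$ having independent differentials. They form a manifold of dimension $n+1-k$. Convex combinations of $k-2$ of these zeros add $k-3$ parameters. The total is $n-2$, so these combinations form a null set in the simplex.

Exclude this set. Then optimal weights never vanish on two contacts. Taking limits from the left shows that the $\beta_x$, $x\in[n]$, are distinct. At a threshold with $|T|\le n$ the weights are unique, hence continuous, so exactly one type $z$ changes there.

*Kinks.* At such a threshold, the two sides follow the branches of $T$ and $T\setminus\{z\}$, with the same initial weights. The right side of (10) is a quadratic function of $\dot\lambda$, strictly convex modulo constants, with gradient $2\sum w_z\dot q_z$. By (9), the branch of $S$ minimizes it subject to $\dot\phi=0$ on $S$. By (C2), the minimizer for $T\setminus\{z\}$ violates the additional constraint. The two slopes therefore differ.

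*The jump.* The case $|T|=n+1$ occurs exactly when $\beta=\beta_0=\max_x\beta_x$. Let $w^-$ and $w^+$ be the one-sided limits of the weights. Since $w^-$ vanishes on the last class, $w_0^->0$. Differentiating along the right branch, the jump of $I$ is

$$\sum_z(w_z^+-w_z^-)\Psi(q_z)=\sum_z(w_z^--w_z^+)\dot\phi_z=w_0^-\dot\phi_0>0.\qquad∎$$

## B Proof of Lemma 1

**(a)** Given the gap $t_0-t_1$, the first equation of (4) determines $v^0$ and $v^1$ as continuous nondecreasing functions of $\pi$. As the gap increases over its admissible range, $\mathbb E(v^0-v^1)$ increases strictly from $0$. Its limit is $(1-\omega s)/(1-\omega)\ge1$ if $\omega<1$, and $\infty$ if $\omega=1$. Exactly one gap gives the value $s$, and this is equivalent to the other two equations.

We record two further facts. Since $(\log V)'\ge1$, we have $\Lambda\ge\log(\pi_-/\pi_+)$. Also,

$$1-s\le V(t_1)\le V(t_0)\le\min\{\pi_+/(1-\omega),\,1/\Pr(\pi\ge\tau)\}.$$

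By compactness and uniqueness, the solution is continuous in $(\omega,s)$.

**(b)** Differentiation gives $G'=-t(\sigma)>0$ and $G''=1/\mathbb EV'$. Thus $g''$ has the sign of $1-\kappa J''\,\mathbb EV'$, where

$$\kappa J''\,\mathbb EV'=\mathbb E\left[\frac{(\xi-1)^2}{1+\sigma\xi/(1-\sigma)}\right]\left(\kappa+\frac{\mathbb EV^2}{\mathbb EV}\right).$$

The first factor decreases strictly from $\operatorname{Var}\xi$ to $0$. The second also decreases in $\sigma$, because its derivative in $t$ has the sign of

$$2\,\mathbb EV^3\,\mathbb EV-(\mathbb EV^2)^2+\kappa\,\mathbb EV^2\,\mathbb EV>0.$$

The second factor is at least $\kappa+1-\sigma$. Since $\kappa+1=1/d$ and $\operatorname{Var}\xi>d$, the product exceeds $1$ on an interval $[0,\epsilon_0]$ independent of $\Lambda$.

So $g$ is strictly concave and then strictly convex, with inflection point beyond $\epsilon_0$. Also $g'(0)=-t_0$ and $g'(1^-)=\infty$. All claims follow from this shape. Denote the positive minimizer by $s_\Lambda(b)$. For $\Lambda\equiv0$, we have $s_\Lambda(b_\Lambda)=s_*$.

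**(c)** Put $s'=s_\Lambda(\max(b,b_\Lambda))$. Since $b_\Lambda\le g(1)-g(0)\le\psi(0)-\psi(1)$, the number $-t(s')=\max(b,b_\Lambda)+\kappa J'(s')$ is bounded independently of $\Lambda$. Hence $s'\le1-\epsilon_1$ for some $\epsilon_1=\epsilon_1(b)>0$.

The map sending $(\omega,s)$ to $(\omega+b-b_\Lambda,\,s')$, with its first coordinate clipped to $[0,1]$, is a continuous self-map of $[0,1]\times[\epsilon_0,1-\epsilon_1]$. By Brouwer's theorem it has a fixed point. For $b\ge b_-$, any fixed point is a limit state.

**(d)** If $\tau=\pi_+$, then $\omega=0$ and $b=b_-$. Otherwise $\omega>0$. By convexity of $\psi$, every $v\ge0$ with $\mathbb Ev=1-\sigma$ satisfies

$$\mathbb E[\psi(v)-\Lambda v]-\kappa J(\sigma)-b\sigma\ge g(s)-bs.$$

For $\sigma>0$, equality requires $(\sigma,v)=(s,v^1)$.

Average this inequality over the two profiles of a second state with the same $\tau$, using that state's weights. By (4), the terms containing $\Lambda$ and $b$ are the same for both states. So

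$$\mathbb E[(1-\omega)\psi(v^0)+\omega\psi(v^1)]-\omega\kappa J(s)$$

is at least as large for the second state as for the first. By symmetry there is equality. The states therefore share $s$ and $v^1$, and hence $b=-t_1-\kappa J'(s)$. ∎

## C The landscape

### C.1 Reduction to deterministic data

Put $B=(R-\mathbf 1\mathbf 1^{\top})/n$. Call each row or column of $R$ a *line*. With probability tending to $1$:

**(R1)** We have $n^{-3}\le R_{xy}\le C\log n$ and $\|B\|_{\rm op}\le n^{-1/5}$. Every line $U$ has $\|U\|_8\le C$, and every row has $\langle R_x^{-1/4}\rangle\le C$.

**(R2)** Uniformly over distinct lines $U,U'$, the empirical law of $(\pi_j,U_j,U'_j)$ tends to the law of three independent variables $(\pi,\xi,\xi')$. Also $\min_x\pi_x\to\pi_-$ and $\max_x\pi_x\to\pi_+$.

To see this, note that the row normalizations are $1+O(n^{-1/3})$ by Bernstein's inequality. The entry bounds are union bounds. For the centered unnormalized matrix $\Xi$, we have $\mathbb E\operatorname{tr}(\Xi\Xi^\top)^2=O(n^3)$, which gives the operator bound. Each moment bound fails with probability $O(n^{-3/2})$ per line, by Rosenthal's inequality with exponent $3$. Hoeffding's inequality and a union bound give the convergence of the empirical laws.

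It therefore suffices to treat a deterministic sequence of datasets satisfying (R1) and (R2). We take an arbitrary sequence of values of $\beta$, and arbitrary sequences of contacts and weights, and pass to subsequences freely. In particular, we assume

$$b_n=(\beta d-1)\log n\to b\in[-\infty,\infty].$$

Since the choices are arbitrary, all conclusions are uniform over them.

Call $f$ *tame* if $\|f-(h_n(\pi_x))_x\|_2\to0$ for functions $h_n$ that are uniformly bounded and have uniformly bounded variation. Since $\pi$ has no atoms, (R1) and (R2) give

$$\langle f\,k(U,U')\rangle=\langle f\rangle\,\mathbb Ek(\xi,\xi')+o(1)\tag{11}$$

for tame $f$ and continuous $k$ on $[0,\infty)^2$ of at most quadratic growth. In particular, $Bf$ and $fB$ tend to $0$ uniformly.

For a distribution $q$, put $m=qR$ and $r=dv/\theta$. Then

$$\theta=dv+\bar dm=\frac{\bar dm}{1-r},\qquad v=mV(\log r).$$

As $m$ is a mixture of rows, (R1) gives $m\le C\log n$, $|\log\theta|\le C\log n$, and $\|m\|_8+\|\log m\|_4+\|\log\theta\|_4\le C$.

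In any encoder, the averages of $v_x$ and $m_x$ over clusters are $\pi_x$ and $(pR)_x=1+o(1)$. Therefore:

$$\text{for each class }x,\text{ some cluster has }r_x\ge c.\tag{12}$$

### C.2 Finite $b$

If $b\ge b_-$, fix a limit state at $b$. If $b<b_-$, use the solution of (4) with $\omega=0$, and only its type $0$ profile. Put $g_{\min}=\min_\sigma(g(\sigma)-b\sigma)$ and $\bar g(\sigma)=g(\sigma)-b\sigma-g_{\min}$.

We shift the origin of $\lambda$ by replacing it with $\lambda+g_{\min}-d^{-1}\log d$ in the definitions of $F$ and $A$. Then, exactly,

$$F(q)=\langle m\psi(v/m)-\lambda v\rangle-\kappa\langle m\log m\rangle-\frac{b_n\Psi(q)}{d\log n}-g_{\min}.\tag{13}$$

The equation $q=A(q)$ becomes

$$\log r_x=\lambda_x+\text{const}+(\beta d-1)\log\theta_x+\beta\bar d\langle R_x\log\theta\rangle.\tag{14}$$

Write $q\simeq\hat q$ if all ratios of entries tend uniformly to $1$. Suppose $\lambda$ is bounded and $\|\lambda-\Lambda\|_2\to0$. Substituting in (13) and using (11) gives

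$$F(q)=\bar g(0)+o(1)\ \text{ if }q\simeq\hat q_0,\qquad F(q)=-s\lambda_i+o(1)\ \text{ if }q\simeq\hat q_i.\tag{15}$$

Call such a $\lambda$ *admissible* if also $\max_x\lambda_x\le o(1)$.

**Lemma C.1.** *For admissible $\lambda$, $\min F\ge-o(1)$. If $F(q)\to0$, then along a subsequence one of the following holds:*

- *$b\le b_\Lambda$, and $q-\hat q_0\to0$ in total variation;*
- *$b\ge b_\Lambda$, and $q-\hat q_i\to0$ in total variation for a class $i$ with $\lambda_i\to0$.*

*Proof.* Let $H=\{x:q_x\ge1/\log n\}$ and $H'=\{x:v_x\ge\log^2n\}$. Let $\sigma_1,\sigma,\sigma_2$ be the limits of $q(H)$, $\Psi(q)/(d\log n)$ and $q(H')$. We have $\theta=(1+o(1))dv$ on $H'$ and $\theta\le C\log^2n$ elsewhere. Hence $\sigma_1\le\sigma\le\sigma_2$.

Put $m'=1+\sum_{x\in H}q_x(R_x-1)$. Distinct centered rows are asymptotically orthogonal, so $\|m-m'\|_2^2\le C/\log n+o(1)$. If $H$ is nonempty, $m'$ is a mixture of the vectors $1+q(H)(R_x-1)$, $x\in H$. By convexity,

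$$\langle m\log m\rangle\le J(\sigma_1)+o(1).$$

Suppose equality holds in the limit and $\sigma_1>0$. Pinsker's inequality gives

$$\sum_{x\in H}q_x\|1+q(H)(R_x-1)-m'\|_1^2\to0.$$

Distinct rows are at $\|\cdot\|_1$-distance at least $c$. So a single class $i$ has mass tending to $\sigma_1$.

Now consider the first term of (13). On $H'$, $m\psi(v/m)=o(v)$, so these indices contribute $-\sum_{H'}q_x\lambda_x+o(1)\ge-o(1)$. Off $H'$, put $t=t(\sigma_2)$ and $V=V(\lambda+t)$. The tangent inequality for $\psi$ is

$$m\psi(v/m)-\lambda v\ge m[\psi(V)-\lambda V]+t(v-mV).$$

Since $|H'|=o(n)$, (11) shows that the right side contributes $G(\sigma_2)+o(1)$. If $\sigma_2=1$, use $t(\sigma')$ and let $\sigma'\uparrow1$.

Both $G$ and $J$ are strictly increasing, so

$$\liminf F(q)\ge G(\sigma_2)-\kappa J(\sigma_1)-b\sigma-g_{\min}\ge\bar g(\sigma)\ge0.$$

If $F(q)\to0$, every inequality is tight. Then $\sigma_1=\sigma=\sigma_2$ is a zero of $\bar g$, so it equals $0$ or $s$. Correspondingly, $m$ approaches $1$ or $\mu_i$ in $\|\cdot\|_2$, and in the second case $\lambda_i\to0$. Strict convexity of $\psi$ gives $v-mV\to0$ in $\|\cdot\|_1$ off $H'$. This proves the claim. ∎

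**Lemma C.2.** *If $b\ge b_-$, then $\lambda(\beta)$ is admissible.*

*Proof.* By (13), $F(e_x)\ge0$ bounds $\lambda_x$ above. By (14), $\log r_x=\lambda_x+O(1)$ at every contact, so (12) bounds it below.

By Lemma C.1, some $\lambda^*=\Lambda-o(1)$ gives a nonnegative function $F^*$. Thus $p\cdot\lambda\ge p\cdot\lambda^*$.

Normalize the $\hat q_z$ to have mass $1$, and give them weights $\hat w_0=1-\omega$ and $\hat w_i=(\pi_i-\tau)_+/(ns)$. By (4) and (11), their mixture is within $o(1)$ of $p$ in total variation. By (15),

$$\sum_z\hat w_z(F+F^*)(\hat q_z)=p\cdot(\lambda^*-\lambda)+o(1)\le o(1).$$

So both functions are $o(1)$ at some $\hat q=\hat q_z$. By (6) and Pinsker's inequality, the two subprobability vectors $A(\hat q)$ and $A^*(\hat q)$ both approach $\hat q$ in total variation. Their ratio is $e^{\lambda-\lambda^*}$, and $n\hat q\ge c$. Hence $\|\lambda-\Lambda\|_2\to0$. Finally, (15) and $F\ge0$ give $\max_i\lambda_i\le o(1)$. ∎

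**Lemma C.3.** *Let $\lambda$ be admissible, $F\ge0$ and $F(q)=0$. In the second case of Lemma C.1, uniformly,*

$$m=(1+o(1))\mu_i,\qquad v_x=(1+o(1))\,V(\lambda_x+t_1)\,\mu_i(x)\quad(x\ne i).$$

*In the first case, the same holds for all $x$ with $1,t_0$ in place of $\mu_i,t_1$.*

*Proof.* In the second case, $\log\theta-\log((dv^1+\bar d)\mu_i)$ tends to $0$ in measure, hence in $\|\cdot\|_2$. By (11), the last term of (14) has a common limit for all $x\ne i$. Evaluating (14) at a typical index identifies the constant:

$$\log r_x=\lambda_x+t_1+(\beta d-1)\log\theta_x+o(1)\qquad(x\ne i).$$

We have $t_1<0$ and $t_1+b=-\kappa J'(s)<0$. Thus $r_x\le1-c$ whenever $\theta_x\ge1$, and so $\theta_x\le1+Cm_x$ for all $x\ne i$.

Off $i$, the vector $v$ is therefore bounded in $\|\cdot\|_8$, and $v-v^1\mu_i\to0$ in $\|\cdot\|_2$. By (11), uniformly in $y$,

$$m_y=(s+o(1))R_{iy}+1-s+o(1).$$

Hence $c\le\theta_x\le C\log n$ for $x\ne i$, and $\log r_x=\lambda_x+t_1+o(1)$. Now use $v=mV(\log r)$. The first case is identical, using $t_0+b\le t_0+b_\Lambda<0$. ∎

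**The weights.** Let $b\ge b_-$ and take any optimal encoder. By Lemma C.3, every contact has a type. Let $w_z$ be the total weight of type $z$. The vectors $m$ average to $pR=1+o(1)$, so the decomposition of $p$ reads

$$\pi_x=nsw_x+w_0V(\lambda_x+t_0)+(1-w_0)V(\lambda_x+t_1)+o(1).$$

Here $\lambda_x\le o(1)$, and $\lambda_x=o(1)$ if $x\in T$.

Reset $\omega=\lim(1-w_0)$ and $\tau=(1-\omega)V(t_0)+\omega V(t_1)$. The two $V$ terms then sum to $\min(\pi_x,\tau)+o(1)$. Since $\|\lambda-\Lambda\|_2\to0$, these values again satisfy (4), and by Lemma C.1 they form a limit state at $b$. Uniformly in $x$,

$$\lambda_x=\Lambda(\pi_x)+o(1),\qquad nsw_x=(\pi_x-\tau)_++o(1),\qquad x\in T\Rightarrow\pi_x\ge\tau-o(1).\tag{16}$$

In particular, a contact of type $z$ is $\simeq\hat q_z$. From now on, write $\chi^k=V'(\Lambda+t_k)$. By Lemma 1(b),

$$\kappa J''(s)\,\mathbb E\chi^1<1.\tag{17}$$

**Lemma C.4.** *If $q\simeq\hat q_z$, then $\nabla^2F[\delta]\ge c\sum_x\delta_x^2/q_x$.*

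*Proof.* Take $z=i\in[n]$ and normalize $\sum\delta_x^2/q_x=1$. Write $\delta=\sigma e_i+f/n$, where $f_i=0$ and $\langle f\rangle=-\sigma$. Then $\delta R=\sigma(R_i-1)+fB$. Since $\|f\|_2^2\le C\log n$, we have $\|fB\|_2\to0$.

In (8), the two terms with index $i$ cancel up to $o(1)$. Put $h=f-\sigma v^1(R_i-1)$. Completing the square in the remaining terms gives

$$\begin{aligned}\nabla^2F[\delta]&=\left\langle\frac{f^2}{v^1\mu_i}-\frac{(f+\kappa\sigma(R_i-1))^2}{(v^1+\kappa)\mu_i}\right\rangle+o(1)\\&=\left\langle\frac{h^2}{\chi^1\mu_i}\right\rangle-\kappa J''(s)\sigma^2+o(1).\end{aligned}$$

As $\langle h\rangle=-\sigma+o(1)$, Cauchy–Schwarz gives $\sigma^2\le\mathbb E\chi^1\,\langle h^2/(\chi^1\mu_i)\rangle+o(1)$. By (17), the Hessian is at least $c(\sigma^2+\langle h^2/\mu_i\rangle)-o(1)$. By our normalization, this is bounded below by a positive constant. For $z=0$, use the same computation with $\sigma=0$ and $1$ in place of $\mu_i$. ∎

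**Lemma C.5.** *If $b\ge b_-$, then (C1) holds.*

*Proof.* By Lemma C.4, each contact is nondegenerate, and $F$ is strictly convex on the segment between two contacts of the same type. So there is at most one contact of each type.

Suppose $\sum_{x\in T\setminus\{0\}}(a_x/n)q_x=\varepsilon q_0$ with $\varepsilon\in\{0,1\}$, and put $a_x=0$ for the other classes. Summing entries gives $\langle a\rangle=\varepsilon$. Coordinate $x$ reads

$$(s+o(1))a_x+s\,v^1_x(aB)_x=\varepsilon(v^0_x-v^1_x)+o(\varepsilon+\|a\|_2).$$

If $\varepsilon=0$, the operator bound on $B$ forces $a=0$. If $\varepsilon=1$, it gives $\|sa-(v^0-v^1)\|_2\to0$. Then $a$ is tame, so this convergence is uniform, and $a_x>0$ for every class. Any linear relation therefore involves all $n+1$ types. ∎

### C.3 Small $\beta$

Suppose $-\infty<b<b_-$. Choose $\lambda$ so that $A(p)=p$. By (6), $F(q)=D(q\|p)-\beta D(qW\|pW)$.

By (14) and (11), $\lambda_x=\Lambda(\pi_x)+c_n+o(1)$ uniformly, for some constant $c_n$. Since $p\simeq\hat q_0$ and $F(p)=0$, (15) gives $c_n\to0$. So $\lambda$ is admissible.

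Apply Lemmas C.1 and C.3 after shifting $\lambda$ by $\min F=o(1)$. Every global minimizer of $F$ is then $\simeq\hat q_0$. By Lemma C.4, it equals the critical point $p$. Hence $p$ is the only contact.

Decreasing $\beta$ only increases $F$ and its Hessian, so this also covers $b=-\infty$. Thus $T=\{0\}$, (C1) holds, and (C2) is vacuous.

### C.4 Large $\beta$

Suppose $b=\infty$, and put $\varepsilon=e^{-b_n/3}$. For a contact, let $K_x=\langle R_x\log(\bar dR_x/\theta)\rangle\ge\log\bar d$. Then $D(W_x\|qW)\ge d\log(dn/\theta_x)+\bar dK_x$, so (7) gives

$$r_x\le\left(\frac{\theta_x}{dn}\right)^{\beta d-1}e^{-\beta\bar dK_x}.\tag{18}$$

For large $n$, it follows that $r_x\le\varepsilon$ whenever $\theta_x\le\sqrt n$. This covers all but $\sqrt n$ indices. Hence $\|\log(1-r)\|_2\to0$, and $K_x=\langle R_x\log(R_x/m)\rangle+o(1)$ uniformly.

These indices carry $q$-mass at most $\varepsilon/d$, so some $i$ has $\theta_i>\sqrt n$. For any such $i$, we have $r_i\to1$ and $\theta_i\le dn+C\log n$. Then (18) gives $K_i\le o(1)$, and Pinsker's inequality gives $\|R_i-m\|_1\to0$. So $i$ is unique. The contact has type $i$ and lies in the convex set

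$$\mathcal Q_i=\{q:r_x\le\varepsilon\text{ for all }x\ne i\}.$$

On $\mathcal Q_i$, the mass outside $i$ is at most $\varepsilon/d$. Take $\delta$ with $\sum\delta_x=0$ and $\sum\delta_x^2/q_x=1$, and let $\delta'$ be its part outside $i$. Split

$$\delta W=\delta_iW_i+d\delta'+\bar d\,\delta'R/n.$$

In the squared norm $\sum_y(\cdot)_y^2/(qW)_y$, the first two terms are $O(\varepsilon)$. Put $m'=\sum_{x\ne i}q_xR_x$. By Cauchy–Schwarz and then Hölder, the third is at most

$$\max_x\langle R_xm'/m\rangle\le\max_x\langle R_x(2m'/R_i)^{1/8}\rangle\le C\varepsilon^{1/8}.$$

Since $\beta\varepsilon^{1/8}\to0$, the conclusion of Lemma C.4 holds on $\mathcal Q_i$. There is thus at most one contact of type $i$.

By (12), every optimal encoder uses all $n$ types. The contacts are independent by diagonal dominance. So $T=[n]$, (C1) holds, and (C2) is vacuous.

## D No class is forgotten

It remains to prove (C2) for $b_-\le b<\infty$. Fix a branch of $S$, and put $L=S\setminus\{0\}$. By (16), $\mathbf 1_L$ is tame and $\langle\mathbf 1_L\rangle\to\alpha:=\Pr(\pi>\tau)$. Define

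$$a_x=n\frac{d}{d\beta}\big(w_xq_x(x)\big)\ \ (x\in L),\qquad a_x=0\ \ (x\notin L),$$

$$M=\log n+\|\dot\lambda\|_\infty+\|a\|_\infty.$$

We write $\approx$ for equality up to a uniform $o(M)$, and $\approx_2$ for equality up to $o(M)$ in $\|\cdot\|_2$. For $z\in S$, put

$$N_z^2=\sum_x\frac{\dot q_z(x)^2}{q_z(x)},\quad u_z=\log r_z,\quad\eta_z=\frac{\dot\theta_z}{\theta_z},\quad\gamma_z=\kappa\langle\eta_z\rangle,\quad\dot s_z=\dot q_z(z),$$

with $\dot s_0=0$. By Lemma C.3, every contact satisfies

$$(W\log\theta_z)_x=d\log n\cdot\mathbf 1[x=z]+o(\log n).\tag{19}$$

**Step 1: bounds within a cluster.** The identity preceding (10) and Lemma C.4 give $N_z\le CM$. We have $|\dot s_z|\le N_z$. Also $\langle\theta_z\eta_z^2\rangle\le N_z^2$ by Cauchy–Schwarz, so $\|\eta_z\|_2\le CN_z$. For $z\in L$, we have $w_z\le C/n$, and hence $|\dot w_z|\le CM/n$.

Let $f_z$ be $\dot v_z$ with its $z$-th entry set to zero, and $f_0=\dot v_0$. Then

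$$\dot m_z=\dot s_z(R_z-1)+f_zB.$$

The last term is $\approx_20$ by (R1), and uniformly $O(M)$ by Cauchy–Schwarz. So $|\dot m_z/m_z|\le CM$. Differentiating $\theta=\bar dm/(1-r)$ gives

$$\eta_z=\frac{\dot m_z}{m_z}+\frac{r_z}{1-r_z}\,\dot u_z.\tag{20}$$

Equation (14) holds along the branch, since $q_z$ remains a critical zero. Differentiate it and substitute (19) and (20). As $\beta d-1\to0$, for $x\ne z$ we obtain $|\dot u_z(x)|\le CM$ and

$$\dot u_z(x)\approx\dot\lambda_x+\gamma_z+\kappa(B\eta_z)_x.\tag{21}$$

Thus $\eta_z$ is uniformly $O(M)$ off $z$. The same bound holds at $z$, from $\dot\theta=d\dot v+\bar d\dot m$.

**Step 2: conservation of class frequencies.** Differentiate

$$\pi_x=nw_xq_x(x)+\sum_{z\ne x}w_zm_z(x)V(u_z(x)).$$

The derivatives of $w_zm_z(x)$ sum to zero over $z$, because $\sum_zw_zm_z=pR$. Their absolute values sum to $O(M)$, and the term $z=x$ is $o(M)$. Therefore

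$$a_x+w_0\chi^0_x\dot u_0(x)+\chi^1_x\sum_{z\in L\setminus\{x\}}w_z\mu_z(x)\dot u_z(x)+(v^0_x-v^1_x)\big(\dot w_0+w_0\dot m_0(x)\big)\approx0.$$

Terms belonging to the background are absent if $0\notin S$.

Put $\chi=(1-\omega)\chi^0+\omega\chi^1$, $\Gamma_0=w_0\gamma_0$ and $\Gamma_1=\sum_{z\in L}w_z\gamma_z$. Substitute (21). By the operator bound on $B$, the vectors $B\eta_z$, $\dot m_0$ and $\sum_{z\in L}w_z\gamma_z(\mu_z-1)$ have $\|\cdot\|_2$-norm $O(n^{-1/5}M)$. Since $\mu_z\le C\log n$,

$$a+\chi\dot\lambda+\chi^0\Gamma_0+\chi^1\Gamma_1+(v^0-v^1)\dot w_0\approx_20.\tag{22}$$

Put $\zeta=-d\log n-\langle v^1\dot\lambda\rangle/s$. For every class $x\in T$,

$$-\dot\phi_x=q_x\cdot\dot\lambda+\Psi(q_x)\approx s\big(\dot\lambda_x-\zeta+(B(v^1\dot\lambda))_x\big).\tag{23}$$

**Step 3: the errors are uniform.** On $L$, (23) gives $\dot\lambda\approx_2\zeta$. Off $L$, we have $a=0$, and (22) expresses $\dot\lambda$ as a function of $\pi_x$. Hence $\dot\lambda/M$ is tame, and the $B$ term in (23) is $\approx0$.

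For $z\in L$, (20) and (21) give

$$\eta_z\approx_2\dot s_z\frac{R_z-1}{\mu_z}+\frac{v^1(\dot\lambda+\gamma_z)}\kappa .$$

Likewise, $\eta_0/M$ and $\dot v_0/M$ are tame. By (11), $(B\eta_z)_x\approx0$ for $x\ne z$, and $\dot m_0\approx0$.

Average the last display, using $\mathbb E[(\xi-1)/(1-s+s\xi)]=-sJ''(s)$. Also differentiate $\sum_xq_z(x)=1$. This gives

$$s\gamma_z+\kappa sJ''(s)\dot s_z\approx\langle v^1\dot\lambda\rangle,\qquad\dot s_z+\langle\chi^1(\dot\lambda+\gamma_z)\rangle\approx0.\tag{24}$$

By (17), this system for $(\gamma_z,\dot s_z)$ is invertible, and it does not depend on $z$. So $\gamma_z\approx\gamma$ for a common $\gamma$, and $\sum_{z\in L}w_z\gamma_z(\mu_z-1)\approx0$. Every error discarded in (22) is thus uniformly $o(M)$, and (22) holds with $\approx$.

For classes in $T$, we have $\Lambda(\pi_x)=o(1)$. Let $\bar\chi,\bar\chi^k,\bar v^k$ denote the values at $\Lambda=0$, and put

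$$\nu=-\bar\chi\zeta-\bar\chi^0\Gamma_0-\bar\chi^1\Gamma_1-(\bar v^0-\bar v^1)\dot w_0.$$

Then (22) and (23) give

$$a_x\approx\nu\quad(x\in L),\qquad\dot\phi_x\approx-s\nu/\bar\chi\quad(x\in T\setminus S,\ x\ne0).\tag{25}$$

**Step 4: $\nu\ge cM$.** By (10), (19), (25) and Lemma C.4,

$$d\log n\,\big(\alpha\nu+o(M)\big)=\dot I\ge c\sum_zw_zN_z^2.$$

So the limit of $\alpha\nu/M$ is nonnegative. If it is positive, we are done.

If it is zero, then $\sum w_zN_z=o(M)$ and $\|a\|_1=o(M)$. It follows that $\Gamma_0\approx\Gamma_1\approx0$ and

$$s\dot w_0\approx-\langle a\rangle+\sum_{z\in L}w_z\dot s_z\approx0.$$

Now (22) gives $\dot\lambda\approx-a/\chi$. Hence $\zeta\approx-d\log n$ and $\nu\approx\bar\chi d\log n$. By (25), both $\|a\|_\infty$ and $\|\dot\lambda\|_\infty$ are at most $C\log n+o(M)$. So $M\le C\log n$, and again $\nu\ge cM$.

With (25), this proves $\dot\phi_x<0$ for every class $x\in T\setminus S$.

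**Step 5: the background does not return.** Suppose $0\in T\setminus S$. Then $w_0=\dot w_0=0$, so $\omega=1$, $\chi=\chi^1$ and $\alpha>0$. By (22) and (25), $\dot\lambda+\gamma\approx-\nu\mathbf 1_L/\bar\chi$. Substituting in (24) gives

$$\dot s_z\approx\alpha\nu,\qquad\gamma\approx-\alpha\nu\big(\kappa sJ''(s)+\bar v^1/\bar\chi\big).$$

Consequently,

$$\dot\phi_0\approx-\langle v^0\dot\lambda\rangle\approx\alpha\nu\left(\frac{\bar v^0-\bar v^1}{\bar\chi}-\kappa sJ''(s)\right).$$

The function $V'(t)=\kappa\sum_{j\ge1}je^{jt}$ is log-convex. Therefore

$$\frac{v^0-v^1}{\chi^1}=\int_0^{t_0-t_1}\frac{V'(\Lambda+t_1+u)}{V'(\Lambda+t_1)}\,du$$

is largest at $\Lambda=0$. By (4) and (17),

$$\frac{\bar v^0-\bar v^1}{\bar\chi}\ge\frac{\mathbb E(v^0-v^1)}{\mathbb E\chi^1}=\frac s{\mathbb E\chi^1}>\kappa sJ''(s).$$

So $\dot\phi_0>0$, which completes (C2). ∎

## E Proof of Theorem 1

**(i) and (iv).** Appendices C and D establish (C1)–(C3) for all large $n$. The vector $p$ has a density and is independent of $W$, so Lemma A.2 gives (i). Part (iv) is the Hessian bound proved in Sections C.2–C.4.

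**(iii).** By Sections C.3 and C.4, $b_n$ is bounded at the transitions. At $\beta=\beta_x$, take the limit of the optimal weights from the left. Then $x\in T$ and $w_x=0$, so (16) gives $\pi_x\to\tau$. By Lemma 1(d), $b_n\to b^\star(\tau)$.

This holds for every sequence of classes, and the $\pi_x$ become dense in $[\pi_-,\pi_+]$. Hence $b^\star$ is defined on that whole interval, is continuous by a diagonal argument, and satisfies (3) uniformly. By (16), every class with frequency above $\pi_x+\epsilon$ already has positive weight at $\beta_x$. This gives the ordering.

**(ii).** Take the same weights at $\beta=\max_x\beta_x$. All classes belong to $T$, so $\Lambda\equiv0$. Then (4) gives $\min(\pi,\tau)\equiv1-\omega s$. Since $\tau$ is a limit of class frequencies, $\tau=\pi_-=1-\omega s$.

If $\beta_0<\max_x\beta_x$, then $\omega=1$, and $s\ge s_*$ by Lemma 1(b). So $\pi_-\le1-s_*$.

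If $\beta_0=\max_x\beta_x$, then $0\in T$, so $b=b_\Lambda$ and $s=s_*$. So $\pi_-\ge1-s_*$.

Each strict inequality in (ii) therefore excludes one of the two alternatives of Lemma A.2. ∎

## F Proof of Theorem 2

For every distribution $q$, we have $\theta\ge1/K$ and $\theta_x\le d_xv_x+K$.

**(i)** Here $\beta\le K$. By (7), every contact satisfies

$$v_x=e^{\lambda_x}\,\theta_x^{\beta d_x}\exp\Big(\beta\sum_{y\ne x}W_{xy}\log\theta_y\Big).$$

The sum lies in $[-\log K,K]$. Some cluster has $v_x\le np_x\le K$, so $e^{\lambda_x}\le C$. Hence every cluster has $v_x\le C(v_x+K)^{1-\epsilon}$, which bounds $v_x$. Finally, $p(z|x)/p(z)=v_x/(np_x)$.

**(ii)** By data processing, $D(W_x\|qW)\ge d_x\log(n/\theta_x)-\log2$. If $\beta d_x\ge1+\epsilon$, then (7) and $q_x\le1$ give, at every contact,

$$q_x\le\big(2^K(q_x+K/n)\big)^{1+\epsilon}.$$

So either $q_x\ge c$ or $q_x\le Cn^{-1-\epsilon}$.

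Two such classes $x,x'$ cannot both have mass at least $c$ in one contact. Otherwise (8) would give

$$\nabla^2F[e_x-e_{x'}]\le\frac{1-(1-o(1))\beta d_x}{q_x}+\frac{1-(1-o(1))\beta d_{x'}}{q_{x'}}<0,$$

which is impossible at a minimum.

Let $\hat X(z)$ be the unique such class with $q_z(x)\ge c$ if there is one, and arbitrary otherwise. Then

$$\Pr(\hat X\ne x\mid X=x)=\frac1{p_x}\sum_{z:\hat X(z)\ne x}w_zq_z(x)\le CKn^{-\epsilon}.\qquad∎$$
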